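\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathcal{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\A}{\mathcal{A}}

\title{A Weighted Energy Proof of the PINN Error Bounds for Source Inversion in Advection-Diffusion Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Anague, Hosseini, Karambal and Ngnotchouye gave an error estimate for physics-informed neural networks (PINNs) that recover a stationary source in an advection-diffusion equation. It bounds the errors in the source and in the solution by the training error, the quadrature error and the noise level. Their argument uses a Carleman estimate, a splitting of the error and parabolic regularity theory. We give a short proof that uses none of these. A single energy estimate, weighted by the invariant density of the drift, shows that a solution which nearly returns to its initial value is nearly constant. Applied to the error minus its time average, it bounds the error in the solution. Applied to the time derivative of the error, it bounds the error in the source. The weight is constructed in full, on any bounded Lipschitz domain and for any bounded velocity. The bound for the solution needs only $L^2$ residuals, and its constant is independent of the networks.
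\end{abstract}

\noindent\textbf{Keywords:} source inversion, physics-informed neural networks, invariant density.

\section{Introduction}
Physics-informed neural networks (PINNs) \cite{raissi} are trained by making the residuals of a partial differential equation small at finitely many points. An error analysis must explain why small residuals imply a small error. For inverse problems this is a question of stability \cite{mishra}.

We study this question for a pollutant with concentration $u$, emitted by an unknown stationary source $f$ and governed by the advection-diffusion equation (ADE)
\begin{equation}\label{ade}
\begin{cases}
\partial_t u+Au=f(x) & \text{in } Q=\Omega\times(0,T),\\
\partial_\nu u=0 & \text{on } \Sigma=\partial\Omega\times(0,T),\\
u(\cdot,0)=0 & \text{in } \Omega,
\end{cases}
\qquad Au=V\cdot\nabla u-\nabla\cdot(D\nabla u).
\end{equation}
The velocity $V$ and the diffusion $D$ are known, and $u$ is observed with noise at a time $t_0$. For a trained pair $(u^*,f^*)$, the main theorem of \cite[Sec.~5.2]{anague} has the form
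\begin{equation}\label{informal}
\|u^*-u\|_{C([0,T];L^2(\Omega))}+\|f^*-f\|_{L^2(\Omega)}
\le C\,(\text{training error}+\text{quadrature error}+\text{noise}).
\end{equation}

Our proof starts from the fact that a stationary source can be removed from the equation, either by subtracting a time average or by differentiating in time. Both operations produce an approximate solution of the homogeneous ADE whose values at times $0$ and $t_0$ are close. In a suitable weighted norm the homogeneous ADE strictly reduces the distance to the constants. Such a function must therefore be close to a constant, and \eqref{informal} follows.

\subsection{Main contributions}
\begin{itemize}
\item We prove \eqref{informal} by two applications of one energy estimate, Lemma~\ref{lem:return}. The only external tools are the textbook facts listed in Section~\ref{sec:ade}.
\item Theorem~\ref{thm:main} covers both the pointwise training errors and the Sobolev loss that appear in \cite{anague}. Its constants are independent of the networks, apart from one explicit factor that we show to be necessary.
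\item The conditional stability theorem of \cite[Sec.~5.1]{anague} follows from the same lemma in a few lines. It is no longer needed for \eqref{informal}.
\end{itemize}

\subsection{Related work}
The route from stability and quadrature estimates to PINN error bounds is due to Mishra and Molinaro \cite{mishra}. Zhang, Li and Liu \cite{zll} developed it for parabolic source inversion from one snapshot, with a loss containing derivatives of the residuals; see also \cite{zhangli}. The stability proof in \cite{anague} follows the Carleman method of \cite{iy,yamamoto,hu}, where differentiation in time is a standard step. That method also works without an initial condition, whereas we use the one in \eqref{ade}. In \cite[App.~D]{anague} the local observation term is bounded by $C\|f^*-f\|_{L^2(\Omega)}$, which cannot be absorbed unless the constant is small. No such term arises below.

Recovery of a source from a final snapshot is classical, and so is the principle that a strictly contractive evolution makes it stable \cite{rundell,pov,tikhonov}. Without drift one can expand in eigenfunctions. Drift terms have been treated by strong maximum principles \cite{isakov} and, for uniqueness, by an integral transform and Liouville's theorem \cite{llj}. Here we apply the contraction principle, modulo constants, directly to the equation with residuals.

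Weighting by the invariant density to restore coercivity is also a known device. Le Bris, Legoll and Madiot \cite{llm} describe it, and record the properties in our Lemma~\ref{lem:weight} for $D=1$ on $C^2$ domains. Existence and almost everywhere positivity of the density were proved by Droniou and V\'azquez \cite{dv}. For Dirichlet problems, Lee has used such weights to obtain elliptic estimates aimed at PINNs \cite{lee1} and exponential decay for parabolic equations \cite{lee2}. Our proof of Lemma~\ref{lem:weight} combines logarithmic test functions, as in Moser \cite{moser}, with Stampacchia's truncation \cite{stampacchia}. What we add is the reduction of the whole error analysis to Lemma~\ref{lem:return}.

\subsection{Outline}
Section~\ref{sec:setup} fixes the setting, and Section~\ref{sec:energy} states the energy estimate. Section~\ref{sec:error} contains the theorems and two examples, and Section~\ref{sec:conclusion} concludes. The proofs are in the appendices.

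\section{Problem setup}\label{sec:setup}
We first put the ADE in weak form and then define the quantities that enter the error bounds.

\subsection{The ADE in weak form}\label{sec:ade}
Let $\Omega\subset\mathbb{R}^d$, $d\ge1$, be a bounded connected Lipschitz domain with outer normal $\nu$, and let $0<t_0\le T$. We assume
\[
V\in L^\infty(\Omega;\mathbb{R}^d),\qquad D\in W^{1,\infty}(\Omega),\qquad D\ge d_0>0,\qquad f\in L^2(\Omega).
\]
The operator $A$ is the one used in the error analysis of \cite{anague}. No condition is placed on $\nabla\cdot V$ or $V\cdot\nu$. Unless stated otherwise, $C$ and $\gamma$ denote positive constants that depend only on $\Omega,T,t_0,d_0,\|D\|_{L^\infty}$ and $\|V\|_{L^\infty}$.

Write $\|\cdot\|$ for the norm of $L^2(\Omega)$, and let $H=H^1(\Omega)\subset L^2(\Omega)\subset H'$. Define $\A:H\to H'$ by
\[
\langle\A v,\phi\rangle=a(v,\phi)=\int_\Omega D\nabla v\cdot\nabla\phi+(V\cdot\nabla v)\phi ,
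\]
and set
\[
X=L^2(0,T;H)\cap H^1(0,T;H'),\quad Lv=\partial_tv+\A v,\quad
\|F\|_*=\|F\|_{L^2(0,T;H')},\quad [v]=v(t_0)-v(0).
\]
We use the following standard facts \cite{brezis,lm,mazya}.
\begin{itemize}
\item \emph{Sobolev spaces.} The space $C^1(\overline\Omega)$ is dense in $H$, the embedding $H\subset L^2(\Omega)$ is compact, and the trace $H\to L^2(\partial\Omega)$ is bounded. Poincar\'e's inequality $\min_{c\in\mathbb{R}}\|\phi-c\|\le C\|\nabla\phi\|$ holds on $H$. If $\zeta\in H$ vanishes on at least half of $\Omega$, then
\begin{equation}\label{sobolev}
\|\zeta\|_{L^{d/(d-1)}}\le S\|\nabla\zeta\|_{L^1},\qquad S=S(\Omega),
\end{equation}
where the exponent is $\infty$ for $d=1$.
\item \emph{Fredholm alternative.} Since $\A$ is a compact perturbation of a coercive operator, the kernels of $\A$ and of its transpose have the same finite dimension.
\item \emph{Lions' theorem.} The space $X$ embeds continuously in $C([0,T];L^2(\Omega))$, and $C^1([0,T];H)$ is dense in $X$. For $F\in L^2(0,T;H')$ and $v_0\in L^2(\Omega)$, exactly one $v\in X$ satisfies $Lv=F$ and $v(0)=v_0$.
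\end{itemize}

A solution of \eqref{ade} is a function $u\in X$ with $Lu=f$ and $u(0)=0$. By Green's formula, this includes the solutions in $H^1(0,T;L^2(\Omega))\cap L^2(0,T;H^2(\Omega))$ considered in \cite{anague}. If $v\in X$ solves $Lv=0$ with $v(0)=f$, then $\int_0^tv\,ds$ solves \eqref{ade}, so it equals $u$. Hence
\begin{equation}\label{ut}
\partial_tu\in X,\qquad L\partial_tu=0,\qquad \partial_tu(t)+Au(t)=f\quad\text{for every }t\in[0,T],
\end{equation}
where $A$ acts in the sense of distributions. In particular $Au(t_0)\in L^2(\Omega)$.

\subsection{PINN residuals and training errors}
Let $u^*\in C^3(\overline Q)$ and $f^*\in C(\overline\Omega)$, for instance two $\tanh$ networks. They may minimize a PINN loss, but we do not need this. The observation is $z^\delta=u(t_0)+\xi$, where $\xi$ is the realized noise. The residuals are
\[
\R_{int}=\partial_tu^*+Au^*-f^*,\qquad \R_{bc}=\partial_\nu u^*,\qquad
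\R_{ic}=u^*(0),\qquad \R_z=u^*(t_0)-z^\delta .
\]
The training errors displayed in \cite{anague} use only values of the residuals, while the continuous loss there also uses derivatives. To treat both, we define norms $\|r\|_k$ for $k=0,1$, whose squares are the following integrals.
\[
\begin{array}{c|c|c|c}
\text{residual} & \text{domain} & \text{integrand for } k=0 & \text{integrand for } k=1\\ \hline
int & Q & |r|^2 & |r|^2+|\partial_tr|^2\\
bc & \Sigma & |r|^2 & |r|^2+|\partial_tr|^2\\
ic,\ z & \Omega & |r|^2 & |r|^2+|Ar|^2
\end{array}
\]
The noise level is $\delta_k=\|\xi\|_k$, assumed finite for the order $k$ in use. As in the continuous loss and the proof in \cite{anague}, the data misfit and the noise are measured over $\Omega$.

For $j\in\{int,bc,ic,z\}$, the squared training error $(\E^T_{j,k})^2$ is a quadrature sum for $\|\R_j\|_k^2$ with $N_j$ nodes and nonnegative weights. As in \cite{mishra,anague}, the accuracy of these rules is part of the setting. For the order $k$ in use, $C_{q,j}\ge0$ and $\beta_j>0$ are any numbers such that
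\begin{equation}\label{quad}
\|\R_j\|_k^2\le(\E^T_{j,k})^2+C_{q,j}N_j^{-\beta_j}.
\end{equation}
For example, cut an $n$-dimensional domain $G$ into $N_j$ cells of diameter at most $cN_j^{-1/n}$, and place in each cell one node weighted by the measure of the cell. If the integrand has Lipschitz constant $\Lambda$ on each cell, summing the errors over the cells gives \eqref{quad} with $\beta_j=1/n$ and $C_{q,j}=c\Lambda|G|$. We put $N=\min_jN_j$, $\beta=\min_j\beta_j$ and $C_q=\max_jC_{q,j}$.

\section{A weighted energy estimate for the ADE}\label{sec:energy}
The drift can make $a(\phi,\phi)$ negative. Testing with $\rho\phi$ in place of $\phi$ removes its contribution, provided $\rho$ is the invariant density.

\begin{lemma}\label{lem:weight}
There is $\rho\in H$ with $\int_\Omega\rho=1$ and $C^{-1}\le\rho\le C$ such that, for all $\phi\in H$,
\begin{equation}\label{weight}
a(\phi,\rho)=0,\qquad \|\rho\phi\|_H\le C\|\phi\|_H,\qquad a(\phi,\rho\phi)=\int_\Omega\rho D|\nabla\phi|^2 .
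\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:weight}.
\end{proof}

If $V=D\nabla\Psi$, then $\rho$ is simply a multiple of $e^{-\Psi}$. This covers constant coefficients and all one-dimensional problems. The next lemma is the estimate from which both theorems follow.

\begin{lemma}\label{lem:return}
For every $v\in X$ there is $c\in\mathbb{R}$ such that
\[
\max_{0\le t\le T}\|v(t)-c\|\le C\bigl(\|Lv\|_*+\|[v]\|\bigr).
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:return}.
\end{proof}

\section{Error estimates for the source inversion problem}\label{sec:error}
We state the stability result for exact solutions first, and then the error bounds for PINNs.

\subsection{Conditional stability}
\begin{theorem}\label{thm:stab}
Let $Q_\omega=\omega\times(t_0-\eta,t_0+\eta)\subset Q$ have positive measure. Every solution of \eqref{ade} satisfies
\[
\|f\|\le C\bigl(\|\partial_tu\|_{L^2(Q_\omega)}+\|Au(t_0)\|\bigr),
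\]
where $C$ depends also on $|Q_\omega|$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:stab}.
\end{proof}

\subsection{Error bounds for the solution and the source}
Define $\E_u=\|u^*-u\|_{C([0,T];L^2(\Omega))}$ and $\E_f=\|f^*-f\|$. For $k=0,1$, let
\begin{align*}
B_k&=\E^T_{z,k}+\E^T_{int,k}+\E^T_{bc,k}+\E^T_{ic,k}+C_q^{1/2}N^{-\beta/2}+\delta_k,\\
M_k&=\|\R_{int}\|_k+\|\R_{bc}\|_k+\|\R_{ic}\|_k+\|u^*(t_0)-u(t_0)\|_k .
\end{align*}
Both $M_0$ and $M_1$ are finite by \eqref{ut}. Put $\kappa=M_1/M_0$ if $M_0>0$. If $M_0=0$, then $M_1=0$ too, and we put $\kappa=1$. The number $\kappa$ is determined by $u^*,f^*$ and $u$, without reference to the nodes or the noise.

\begin{theorem}\label{thm:main}
With training errors that use only values of the residuals,
\begin{equation}\label{main0}
\E_u\le CB_0,\qquad \E_f\le C\kappa B_0 .
\end{equation}
With training errors that include derivatives,
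\begin{equation}\label{main1}
\E_u+\E_f\le CB_1 .
\end{equation}
The constant $C$ is independent of $u,f,u^*,f^*$, the nodes and the noise.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

The inequalities \eqref{main0} are those stated in \cite[Sec.~5.2]{anague}, where both constants may depend on $u^*,u,f,f^*$. Here that dependence is confined to $\kappa$.

Inequality \eqref{main1} is the Sobolev form pursued in \cite[App.~D]{anague}. That appendix uses the stronger norms $H^2(0,T;L^2(\partial\Omega))$ for $\R_{bc}$ and $H^2(\Omega)$ for $\R_{ic},\R_z$ and $\xi$. Our proof uses $B_k$ only through the inequality $M_k\le CB_k$. It therefore applies to these norms as well, with $C$ depending also on $\|\nabla D\|_{L^\infty}$.

For the same reason, it is enough to know the sum of the inequalities \eqref{quad} weighted by positive loss weights $\lambda$, in which case $C$ depends on $\lambda$. If the noise is defined only at the data nodes $x_i$, with quadrature weights $w_i$, one can require \eqref{quad} for $u^*(t_0)-u(t_0)$ in place of $\R_z$. The discrete triangle inequality then gives \eqref{main0} with $\delta_0^2=\sum_iw_i|\xi(x_i)|^2$.

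\subsection{Limits of the estimate}
In both examples we take $\Omega=(0,\pi)$, $V=0$, $D=1$, the observation $z^\delta=0$ and the networks $u^*=f^*=0$. All residuals vanish, so this pair minimizes the loss for every choice of nodes.

\begin{example}[The factor $\kappa$ is necessary]
Let $f=\cos nx$, so that $u=n^{-2}(1-e^{-n^2t})\cos nx$. We may take $C_q=0$, and then $B_0=\delta_0\le n^{-2}\E_f$. Thus no bound $\E_f\le CB_0$ holds uniformly in $n$. Here $\kappa=(1+n^4)^{1/2}$, so \eqref{main0} has the correct order.
\end{example}

\begin{example}[The misfit must be measured over $\Omega$]
In \cite{anague} the data nodes lie in a compact set $\omega\subset\Omega$, although the norm they discretize is taken over $\Omega$. Theorem~\ref{thm:main} allows any nodes for which \eqref{quad} holds. One cannot, however, replace $\Omega$ by $\omega$ in the norms of $\R_z$ and $\xi$. Choose a nonzero $\psi\in C_c^\infty(\Omega\setminus\omega)$ with mean zero, write $\psi=\sum_{n\ge1}\psi_n\cos nx$, and let
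\[
f=\sum_{n\ge1}\frac{n^2\psi_n}{1-e^{-n^2t_0}}\cos nx .
\]
Then $f$ is smooth and $u(t_0)=\psi$, so the observation $z^\delta=0$ is exact on $\omega$. The modified right-hand sides tend to zero as $N\to\infty$, while $\E_u$ and $\E_f$ are fixed and positive. The modified bounds thus fail even with constants depending on $u^*,u,f,f^*$.
\end{example}

\section{Conclusion}\label{sec:conclusion}
When the coefficients and the initial state are known, the PINN error bounds for a stationary source follow from one weighted energy estimate. The proof also shows where derivatives in the loss matter: they are needed for a uniform bound on the source, but not for one on the solution. It relies on the coefficients and the source being independent of time, and it does not address the joint recovery of $V$, $D$ and $f$ left open in \cite{anague}.

\appendix

\section{Proof of Lemma~\ref{lem:weight}}\label{app:weight}
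Since $\A1=0$, the Fredholm alternative gives a nonzero $\rho\in H$ with
\begin{equation}\label{adjoint}
a(\phi,\rho)=\int_\Omega(D\nabla\rho+\rho V)\cdot\nabla\phi=0\qquad\text{for all }\phi\in H.
\end{equation}
After a change of sign we have $\sup\rho>0$. Here and below, suprema and infima are essential.

\emph{Upper and lower bounds.} Fix $\varepsilon>0$, let $\ell=\log\max(\rho,\varepsilon)\in H$, and let $\mu$ be a median of $\ell$. For $s\ge0$ and either choice of sign, put
\[
\zeta_s=\bigl(\pm(\ell-\mu)-s\bigr)_+,\qquad E_s=\{\zeta_s>0\},\qquad y(s)=\int_\Omega\zeta_s=\int_s^\infty|E_r|\,dr .
\]
Then $|E_s|\le|\Omega|/2$. Because $\ell\ge\log\varepsilon$, the function $e^{\mp\zeta_s}$ is a Lipschitz function of $\ell$. It therefore lies in $H$, and its gradient is $-e^{\mu\pm s}e^{-\ell}\mathbf{1}_{E_s}\nabla\ell$. We insert it in \eqref{adjoint}. Since $\nabla\ell=0$ almost everywhere on $\{\rho\le\varepsilon\}$ and $\rho=e^\ell$ elsewhere, we obtain
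\[
\int_{E_s}D|\nabla\ell|^2=-\int_{E_s}V\cdot\nabla\ell .
\]
By Cauchy--Schwarz, $\|\nabla\zeta_s\|_{L^1}=\int_{E_s}|\nabla\ell|\le K|E_s|$ with $K=\|V\|_{L^\infty}/d_0$. H\"older's inequality and \eqref{sobolev} now give
\[
y(s)\le SK|E_s|^{1+1/d}.
\]
Since $y'(s)=-|E_s|$ almost everywhere, $y^{1/(d+1)}$ decreases at a rate of at least $(d+1)^{-1}(SK)^{-d/(d+1)}$ as long as it is positive. Its initial value is at most $(SK)^{1/(d+1)}|\Omega|^{1/d}$. Hence $y$ vanishes at $s_0=(d+1)SK|\Omega|^{1/d}$. Using both signs, we find $|\ell-\mu|\le s_0$, and so
\[
0<\sup\rho\le e^{2s_0}\max(\inf\rho,\varepsilon).
\]
Letting $\varepsilon\to0$ gives $0<\sup\rho\le e^{2s_0}\inf\rho$. We normalize $\int_\Omega\rho=1$ and obtain $C^{-1}\le\rho\le C$.

\emph{The remaining properties.} Let $\phi\in C^1(\overline\Omega)$ and $q=\phi\nabla\rho/\rho$. Testing \eqref{adjoint} with $\phi^2/\rho$ gives
\[
\int_\Omega D|q|^2=\int_\Omega(2D\nabla\phi-\phi V)\cdot q+2\phi V\cdot\nabla\phi .
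\]
By Young's inequality $\|q\|\le C\|\phi\|_H$. As $\nabla(\rho\phi)=\rho(\nabla\phi+q)$, this proves $\|\rho\phi\|_H\le C\|\phi\|_H$. Finally,
\[
a(\phi,\rho\phi)=\int_\Omega\rho D|\nabla\phi|^2+\tfrac12a(\phi^2,\rho),
\]
and the last term vanishes by \eqref{adjoint}. Both conclusions extend to $H$ by density. \qed

\section{Proof of Lemma~\ref{lem:return}}\label{app:return}
Let $\|\phi\|_\rho^2=\int_\Omega\rho\phi^2$, which defines a norm equivalent to $\|\cdot\|$. Put $F=Lv$, $m(t)=\int_\Omega\rho v(t)$ and $w=v-m$. In this norm, $w(t)$ is the orthogonal projection of $v(t)$ onto the complement of the constants. Poincar\'e's inequality therefore gives $\|w\|_H\le C\|\nabla w\|$.

We test $Lv=F$ with $\rho$ and with $\rho w$. By \eqref{weight} and $\int_\Omega\rho w=0$,
\[
m'=\langle F,\rho\rangle,\qquad
\frac12\frac{d}{dt}\|w\|_\rho^2+\int_\Omega\rho D|\nabla w|^2=\langle F,\rho w\rangle\le C\|F\|_{H'}\|\nabla w\| .
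\]
The identity $\frac{d}{dt}\|w\|_\rho^2=2\langle\partial_tw,\rho w\rangle$ used here extends from $C^1([0,T];H)$ to $X$ by density, because multiplication by $\rho$ is bounded on $H$. That bound also gives $\|\rho\|_H\le C$.

Young's inequality yields $\frac{d}{dt}\|w\|_\rho^2+2\gamma\|w\|_\rho^2\le C\|F\|_{H'}^2$. Integrating, we get for $0\le t\le T$
\begin{equation}\label{decay}
|m(t)-m(0)|\le C\|F\|_*,\qquad \|w(t)\|_\rho\le e^{-\gamma t}\|w(0)\|_\rho+C\|F\|_* .
\end{equation}
Since $\|[w]\|_\rho\le\|[v]\|_\rho$, it follows that
\[
\|w(0)\|_\rho\le\|w(t_0)\|_\rho+\|[v]\|_\rho\le e^{-\gamma t_0}\|w(0)\|_\rho+C\bigl(\|F\|_*+\|[v]\|\bigr).
\]
As $e^{-\gamma t_0}<1$, this bounds $\|w(0)\|_\rho$ by $C(\|F\|_*+\|[v]\|)$. Now \eqref{decay} proves the lemma with $c=m(0)$. \qed

\section{Proof of Theorem~\ref{thm:stab}}\label{app:stab}
By \eqref{ut}, $v=\partial_tu$ satisfies $Lv=0$, $v(0)=f$ and $[v]=-Au(t_0)$. Lemma~\ref{lem:return} gives $c\in\mathbb{R}$ with $\|v(t)-c\|\le C\|Au(t_0)\|$ for all $t$. Hence
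\[
\|f-c\|\le C\|Au(t_0)\|,\qquad |c|\,|Q_\omega|^{1/2}\le\|v\|_{L^2(Q_\omega)}+C\|Au(t_0)\|,
\]
and the triangle inequality finishes the proof. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
Let $\hat u=u^*-u$ and $\hat f=f^*-f$, and define $F(t)\in H'$ by
\[
\langle F(t),\phi\rangle=\int_\Omega\R_{int}(t)\phi+\int_{\partial\Omega}D\R_{bc}(t)\phi .
\]
By \eqref{ut} and Green's formula for $u^*$, both $\hat u$ and $\partial_t\hat u$ lie in $X$, and
\begin{align}
L\hat u&=\hat f+F,\label{weakerr}\\
\partial_t\hat u(t)+A\hat u(t)&=\hat f+\R_{int}(t)\quad\text{in }L^2(\Omega),\text{ for every }t\in[0,T].\label{strongerr}
\end{align}
We have $\hat u(0)=\R_{ic}$. The trace inequality and the embedding $H^1(0,T;L^2(\Omega))\subset C([0,T];L^2(\Omega))$ give
\[
\|F\|_*\le CM_0,\qquad \|\partial_tF\|_*+\max_t\|\R_{int}(t)\|\le CM_1 .
\]

\emph{The solution.} Let $v=\hat u-t_0^{-1}\int_0^{t_0}\hat u\,dt$. Subtracting from \eqref{weakerr} its average over $(0,t_0)$ removes $\hat f$:
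\[
Lv=F-\frac1{t_0}\int_0^{t_0}F\,dt+\frac{[\hat u]}{t_0},\qquad [v]=[\hat u].
\]
Thus $\|Lv\|_*+\|[v]\|\le CM_0$, and by Lemma~\ref{lem:return} the function $v$ stays within $CM_0$ of a constant. Since $\hat u(t)=\hat u(0)+v(t)-v(0)$, we obtain
\begin{equation}\label{ubound}
\E_u\le CM_0 .
\end{equation}

\emph{The source.} Now let $v=\partial_t\hat u$. By \eqref{weakerr} and \eqref{strongerr},
\[
Lv=\partial_tF,\qquad [v]=[\R_{int}]-A[\hat u].
\]
Lemma~\ref{lem:return} shows that $v$ stays within $CM_1$ of a constant. So does its average over $(0,t_0)$, which is $[\hat u]/t_0$. Therefore $\|v(0)\|\le\|[\hat u]\|/t_0+CM_1\le CM_1$. At $t=0$, equation \eqref{strongerr} reads $\hat f=v(0)+A\R_{ic}-\R_{int}(0)$, so
\begin{equation}\label{fbound}
\E_f\le CM_1=C\kappa M_0 .
\end{equation}

\emph{Quadrature and noise.} Since $\hat u(t_0)=\R_z+\xi$, taking square roots in \eqref{quad} gives
\[
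M_k\le\sum_j\|\R_j\|_k+\delta_k\le4B_k .
\]
Together with \eqref{ubound}, \eqref{fbound} and $M_0\le M_1$, this proves \eqref{main0} and \eqref{main1}. \qed

\end{document}
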